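# Designing Integrate-and-Fire Networks for Many Random Spike Patterns: A Sharp Threshold at 2N/ln N

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of a spiking network can be designed to make it exhibit a prescribed periodic pattern in which every neuron fires once. We determine how many such patterns one network can exhibit exactly. For $N$ leaky integrate-and-fire neurons with delayed pulse coupling, and independent patterns with uniformly random spike times and continuously distributed bounded periods longer than the delays, we prove a sharp threshold at $2N/\ln N$ patterns as $N\to\infty$. Below it, some network has all the patterns as invariant solutions. Above it, no choice of couplings succeeds. Purely inhibitory or purely excitatory networks realize only $O(\ln N)$ such patterns. Stability is not addressed.

Cortical circuits produce sequences of spikes that recur with high temporal precision [1,2]. If these sequences carry information, a single circuit should support many of them. Memmesheimer and Timme [3,4] described the networks that exhibit one given periodic pattern by a system of equations and inequalities for the couplings. For a *simple* pattern, in which each neuron fires once per period, they showed that under basic requirements on the delays this system has an $N(N-1)$-dimensional manifold of solutions. Their guarantee does not cover several patterns imposed on the same couplings.

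Later studies examined capacity in related models. For postsynaptic potentials with a finite rise time, a physical theory and simulations give 0.1–0.3 prescribed spikes per synapse [5], and numerical experiments indicate that the duration of stably stored random spike trains grows at least linearly with the number of inputs [6]. Approximate retrieval of several periodic patterns has been studied numerically [7,8], and rigorous bounds exist in discrete time [9]. To our knowledge, no sharp threshold has been proved for exact spike times in continuous time. How many patterns can a pulse-coupled network realize, and is this number proportional to its size?

Below we answer both questions for the integrate-and-fire networks of [3] and random simple patterns. The capacity is sublinear, and we obtain it with its exact leading constant.

Take $N$ neurons whose potentials obey $dV_l/dt=\gamma(A-V_l)$, with $\gamma>0$ and $A=1/(1-e^{-\gamma})$. On reaching $1$, a neuron sends a spike and is reset to $0$. A spike of neuron $j$ changes $V_l$ by $\varepsilon_{lj}$ after a delay $\tau_{lj}$. This is the phase model of [3] with rise function $U_\gamma$. The couplings, including self-couplings, are arbitrary real numbers.

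Fix $0<\tau_+<T_-<T_+$ and prescribe any delays in $(0,\tau_+]$. Draw $K$ patterns independently as follows. Pattern $\mu$ has a period $T_\mu$ drawn from a fixed probability density on $[T_-,T_+]$. Neuron $j$ fires at the times $t_j^\mu+T_\mu\mathbb Z$, where the $t_j^\mu$ are independent and uniform in $[0,T_\mu)$. A network *realizes* a pattern if the pattern is the spike train of one of its solutions. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$.

**Theorem.** *In this model, fix $0<\delta<1$ and let $N\to\infty$.*

*(i) If $K\le(2-\delta)N/\ln N$, then w.o.p. the networks realizing all $K$ patterns form a nonempty convex set of dimension $N(N-K)$. It contains a network without self-couplings in which all $|\varepsilon_{lj}|\le(\ln N)^2/\sqrt N$.*

*(ii) If $K\ge(2+\delta)N/\ln N$, then w.o.p. no network realizes all $K$ patterns.*

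*(iii) There is a constant $C$ such that, if $K\ge C\ln N$, then with probability tending to one every neuron of every network realizing all $K$ patterns receives both excitatory and inhibitory couplings.*

We first derive the restrictions on the couplings and a comparison with a Gaussian problem. We then prove (ii) and (iii), and finally construct the network in (i).

*Which restrictions does a pattern place on one neuron?* Fix $l$, write $\varepsilon_j=\varepsilon_{lj}$, and condition on the periods and on the firing times of $l$. In pattern $\mu$, the spike of neuron $j$ arrives a time $T_\mu x_j^\mu$ before $l$ fires. For $j\ne l$ the *lags* $x_j^\mu$ are independent and uniform in $(0,1)$. Almost surely no two events at $l$ coincide. Suppressing the index $\mu$, put $a=\gamma T_\mu$, $B=A-1>0$, and

$$k(y)=e^{-ay},\qquad \chi_x(y)=k(y)\mathbf 1_{y\le x},\qquad M(x)=\int_0^xk,\qquad \beta(x)=-B(1-e^{-ax}).$$

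Thus $k_0\le k\le1$ on $[0,1]$, with $k_0=e^{-\gamma T_+}$. We call $S(x)=\sum_j\varepsilon_j\chi_x(x_j)$ the *profile* of the couplings. Integrating backwards from a firing time $t$ gives

$$e^{-ax}\left[1-V_l\big((t-xT_\mu)^-\big)\right]=S(x)-\beta(x),\qquad 0<x<1 .$$

The potential must start at $0$ and remain below threshold. The pattern is therefore realized if and only if, for every neuron,

$$S(1)=\zeta:=Ae^{-a}-B,\qquad S(x)>\beta(x)\quad(0<x\le1).\tag{1}$$

This is the system of [3] in linear form. Since $\beta$ decreases, the inequality needs checking only at the lags. For generic couplings, $S$ resembles a random walk that starts at a barrier and must stay above it on all time scales from $1/N$ to $1$. We will show that this uses up about $\frac12\ln N$ degrees of freedom per pattern.

In what follows $n=(1-o(1))N$ is a number of inputs, and

$$L=\ln n,\qquad \omega=\exp(L^{1/10}),\qquad x_*=\omega/n,\qquad \varrho(x)=\sqrt{x+1/n}.$$

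Positive constants $C,c_0$ depend only on the fixed parameters and may change between occurrences. We write $X\lesssim Y$ for $X\le L^CY$ and $\tilde O(Y)$ for a quantity of absolute value $\lesssim Y$. Every positive power of $\omega$ dominates every power of $L$, while $\omega=n^{o(1)}$. Unmarked norms are Euclidean, $L^2$ or operator norms.

We use standard concentration inequalities [10] and three facts. First, let $Z(x)$ be a sum of at most $n$ independent step functions bounded by $\kappa/\sqrt n$. Suppose that each starts at zero and jumps only at one or two lags, whose densities are at most $2$. Then w.o.p.

$$|Z(x)-\mathbb EZ(x)|\lesssim\kappa\varrho(x)\quad\text{for all }x\in[0,1].\tag{2}$$

Bernstein's inequality gives this at multiples of $1/n$, and w.o.p. at most $L^2$ lags lie between successive multiples.

Second, consider a $K\times m$ matrix with independent, centered, uniformly bounded entries, identically distributed within each row, with variances at least $c_0$. Except with probability $2e^{-c_0m}$, its norm is at most $C\sqrt m$ if $K\le m$, and its $K$th singular value is at least $c_0\sqrt m$ if $K=o(m)$ [10, Theorem 4.6.1].

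Third, let $\xi\in\mathbb R^m$ be standard Gaussian and let $\pi$ be the projection of $-\xi$ onto the cone $\{\pi_1\ge\dots\ge\pi_m\ge0\}$. Then

$$\sum_{i\le r}(\xi_i+\pi_i)\ge0\quad(r\le m),\qquad -\xi\cdot\pi=\|\pi\|^2,\qquad \mathbb E\|\pi\|^2=\frac12\sum_{i=1}^m\frac1i .\tag{3}$$

The first two relations are the optimality conditions of the projection. The third is the known statistical dimension of this cone [11]. By complementary slackness, the partial sum in (3) vanishes at the last $r$ with $\pi_r>0$, so $\sum_i\pi_i\le\max_r|\sum_{i\le r}\xi_i|$. Projections are 1-Lipschitz. Hence, for $K\ge c_0n/L$ independent copies and $m=n^{1-o(1)}$, Gaussian concentration gives w.o.p.

$$\max_\mu\|\pi^\mu\|\le L,\qquad \sum_\mu\|\pi^\mu\|^2=(1+o(1))KL/2 .\tag{4}$$

*When may the random lags be replaced by Brownian noise?* Let $K\le n$ and let $x_j^\mu$, $j\le n$, be independent and uniform in $(0,1)$. For each $\mu$, fix at most $n^3$ pairs $(b_{\mu p},f_{\mu p})$, each consisting of a real number and a mean-zero function with $|f_{\mu p}(y)|\lesssim(y+x_*)^{-1/2}$. Let $\mathcal W\subset\mathbb R^n$ be nonempty and compact, with $\|w\|_\infty\le\omega^{1/100}$ and $\|w\|^2\lesssim n$ on $\mathcal W$. Define

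$$F=\min_{w\in\mathcal W}\sum_\mu\max_p\Big[b_{\mu p}-n^{-1/2}\sum_jw_jf_{\mu p}(x_j^\mu)\Big].\tag{5}$$

Let $f=(f_\mu)$ range over the tuples in which each $f_\mu$ is a convex combination of the $f_{\mu p}$. Let $b(f)$ be the largest sum of corresponding combinations of the $b_{\mu p}$; it is concave and piecewise linear. Put $\|f\|^2=\sum_\mu\|f_\mu\|^2$ and $G(f)=\sum_\mu\int f_\mu\,dW_\mu$, with independent Brownian motions $W_\mu$. With an independent standard Gaussian $h\in\mathbb R^n$, set

$$\Gamma(w,f)=b(f)-n^{-1/2}\big(\|w\|G(f)+\|f\|\,h\cdot w\big).$$

We claim that for $n\omega^{-1/10}\le t\le n$, each of the bounds

$$F>\mathbb E\min_w\max_f\Gamma-t,\tag{6}$$

$$F<\mathbb E\max_f\min_w\Gamma+t\qquad(\text{for convex }\mathcal W)\tag{7}$$

fails with probability at most $\exp[-t^2/(nL^C)]$. The proof combines Lindeberg's replacement method [12] with Gordon's inequality [13,14], following the strategy of Oymak and Tropp [15]; see also [16] for dependent blocks.

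Replace $\mathcal W$ by a finite subset that is $n^{-3}$-dense in the maximum norm. The logarithm of its size is $\tilde O(n)$, and $F$ changes by $O(1)$. Replace each maximum by $\lambda^{-1}\ln\sum e^{\lambda(\cdot)}$ and the minimum by $-\lambda^{-1}\ln\sum e^{-\lambda(\cdot)}$, where $\lambda=\omega^{1/8}$. The resulting $F_\lambda$ differs from $F$ by $\tilde O(n/\lambda)$.

Now exchange the $Kn$ vectors $\xi=(f_{\mu p}(x_j^\mu))_p$, one at a time, for independent centered Gaussian vectors with the same covariances. Put $u=\omega^{1/100}\|\xi\|_\infty/\sqrt n$. Along the segment from $0$ to $\xi$, the first three derivatives of $F_\lambda$ are bounded by $u$, $C\lambda u^2$ and $C\lambda^2u^3$. For $|\theta|\le1$, the third derivative of $\Psi=e^{\theta F_\lambda}$ is therefore bounded by $C|\theta|\lambda^2u^3e^u\Psi(0)$.

The original vector has $u\le1$ and $\mathbb E\|\xi\|_\infty^3\lesssim x_*^{-1/2}$. For the Gaussian vector, $\|\xi\|_\infty$ is a maximum of polynomially many Gaussians of variance $\lesssim1$. In both cases

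$$\mathbb Eu^3e^u\lesssim\omega^{-0.47}/n,\qquad \mathbb E\Psi(\xi)\ge\Psi(0)\,\mathbb Ee^{-u}\ge\Psi(0)/2 .$$

Taylor terms up to second order have equal expectations. Consequently all the exchanges together alter $\ln\mathbb Ee^{\theta F_\lambda}$ by $\tilde O(|\theta|n\omega^{-0.22})$.

The Gaussian version $F^G$ of (5) is a function of standard Gaussians with Lipschitz constant $n^{-1/2}\max\|w\|\max\|f\|\lesssim\sqrt n$. Passing to the finite subset changes its mean by $O(1)$. Thus

$$\ln\mathbb Ee^{\theta(F-\mathbb EF^G)}\le L^Cn\big(\theta^2+|\theta|\omega^{-1/8}\big).\tag{8}$$

Gordon's inequality [14, Theorem I.1] concerns compact index sets, a continuous function $\psi(w,f)$, and independent standard Gaussians $\mathsf G$ (a matrix), $g,h$ (vectors) and $z$ (a scalar). It states that

$$\min_w\max_f\big[f\cdot\mathsf Gw+z\|w\|\|f\|+\psi\big]\quad\text{stochastically dominates}\quad\min_w\max_f\big[\|w\|\,g\cdot f+\|f\|\,h\cdot w+\psi\big].$$

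In our normalization the term with $z$ contributes $\tilde O(\sqrt n)$ to the mean, so $\mathbb EF^G\ge\mathbb E\min\max\Gamma-\tilde O(\sqrt n)$. If $\mathcal W$ is convex, we interchange minimum and maximum in $F^G$ and apply the inequality to $-F^G$, as in [14]. This gives $\mathbb EF^G\le\mathbb E\max\min\Gamma+\tilde O(\sqrt n)$. Markov's inequality and (8), with $|\theta|=t/(4nL^C)$, prove (6) and (7).

*Why does every network fail above the threshold?* It suffices to treat one neuron, with $n=N-1$ and $K=\lceil(2+\delta)N/\ln N\rceil$. Suppose that (1) has a solution. Let $\varepsilon\in\mathbb R^n$ contain the couplings from the other neurons, and put $c=\sum_{j\ne l}\varepsilon_j$ and $d=\varepsilon_{ll}e^{\gamma\tau_{ll}}$. With the centered matrix $E_{\mu j}=k_\mu(x_j^\mu)-M_\mu(1)$, the equalities in (1) read

$$-(E\varepsilon)_\mu=c\,\frac{1-e^{-a_\mu}}{a_\mu}+(d-A)e^{-a_\mu}+B.\tag{9}$$

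The functions $(1-e^{-a})/a$, $e^{-a}$ and $1$ are analytic and linearly independent. Because the periods have a density, their Gram matrix is positive definite. By Hoeffding's inequality, their empirical Gram matrix, summed over the patterns, has smallest eigenvalue at least $c_0K$, except with probability $Ce^{-c_0K}$. Since $\|E\|\le C\sqrt n$, we obtain w.o.p.

$$1+|c|\le C\sqrt L\,\|\varepsilon\|.\tag{10}$$

The comparison does not apply to very large couplings, so we separate them. Write $w=\sqrt n\,\varepsilon/\|\varepsilon\|=w'+w''$, where $w'$ is the restriction of $w$ to $J=\{j:|w_j|>\omega^{1/100}\}$. Then $|J|\le n\omega^{-1/50}$. Let $\Pi$ project orthogonally to the three vectors in $\mathbb R^K$ that appear on the right of (9). W.o.p.,

$$\|\Pi Eu\|\ge c_0\sqrt K\|u\|\quad\text{for all }u\text{ with at most }n\omega^{-1/50}\text{ nonzero entries}.\tag{11}$$

Indeed, for a fixed unit vector, Bernstein's inequality gives $\|Eu\|^2\ge c_0K$ except with probability $e^{-c_0K}$. A $1/n$-net of the sparse unit vectors has only $\exp\tilde O(n\omega^{-1/50})$ points, so this bound holds for all of them. By Hoeffding's inequality, each column of $(1-\Pi)E$ has norm $\lesssim1$. Therefore $\|(1-\Pi)Eu\|\lesssim\|u\|_1\le\sqrt n\,\omega^{-1/100}$, which proves (11).

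By (9), $\Pi Ew'=-\Pi Ew''$. So (11) yields $\|w'\|\le C\sqrt L\|w''\|$, and hence $\|w''\|\ge\sqrt n/L$.

We turn to the inequalities in (1). Let $m=\lfloor n/\omega^2\rfloor$, and for each pattern define $z_0,\dots,z_m$ by $\int_0^{z_i}k^2=ix_*$. Then $ix_*\le z_i\le Cix_*\le C/\omega$. The lag of the self-coupling is at least $1-\tau_+/T_-$, so it does not contribute to $S(z_i)$. Set

$$f_{\mu0}=0,\qquad f_{\mu i}=L^2\,\frac{\chi_{z_i}-M(z_i)}{\sqrt{ix_*}}\quad(1\le i\le m).$$

By (1) and (10), $S(z_i)-cM(z_i)\ge-C\sqrt L\|\varepsilon\|z_i$. It follows that

$$\sum_\mu\max_i\Big[-n^{-1/2}\sum_jw_jf_{\mu i}(x_j^\mu)\Big]\lesssim n\omega^{-1/2}.\tag{12}$$

This remains true if the entries of $w'$ are rounded towards zero to multiples of $n^{-3}$. After rounding there are only $\exp\tilde O(n\omega^{-1/50})$ possible pairs $(J,w')$.

Fix one such pair and condition on the lags of the inputs in $J$. Absorb their contribution to (12) into the constants $b_{\mu i}$. Let $\mathcal W$ consist of the vectors $w''$ vanishing on $J$ with $\|w''\|_\infty\le\omega^{1/100}$ and $\sqrt n/L\le\|w''\|\le\sqrt n$. A solution with this pair would force $F\lesssim n\omega^{-1/2}$.

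To bound $\Gamma$ from below, apply (3) to $\xi_i=x_*^{-1/2}\int_{z_{i-1}}^{z_i}k\,dW_\mu$. If $\|\pi^\mu\|>L$, take $f_\mu=0$. Otherwise take

$$f_\mu=L^{-2}\sum_i\sqrt i\,(\pi_i^\mu-\pi_{i+1}^\mu)f_{\mu i},\qquad \pi^\mu_{m+1}=0 .$$

The coefficients are nonnegative and sum to at most $L^{-2}\sum_i\pi_i^\mu/\sqrt i\le1$, so this choice is admissible. The function $f_\mu$ is obtained by centering the function that equals $\pi_i^\mu k/\sqrt{x_*}$ on $(z_{i-1},z_i]$ and vanishes beyond $z_m$. The subtracted mean is $\tilde O(\omega^{-1/2})$. With $D=\sum_\mu\|\pi^\mu\|^2$, relations (3) and (4) give w.o.p.

$$\|f\|^2\le D,\qquad -G(f)\ge D-\tilde O(n\omega^{-1/2}),\qquad D\ge(1+\delta/3)n .$$

Also $\|h\|^2=(1+o(1))n$. Hence, for every $w''\in\mathcal W$,

$$\Gamma(w'',f)-b(f)\ge\frac{\|w''\|}{\sqrt n}\big(-G(f)-\|h\|\|f\|\big)\ge\frac{c_0n}{L}.$$

Here and below, exceptional events contribute negligibly to expectations, because $\max|\Gamma|$ has a polynomially bounded second moment.

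It remains to control $b(f)$. The functions $\bar f_\mu=\mathbb Ef_\mu$ have mean zero, obey the same bound as the $f_{\mu i}$, and depend neither on the lags nor on $(J,w')$. By Bernstein's inequality, w.o.p. $|\sum_\mu\bar f_\mu(x_j^\mu)|\lesssim\sqrt n$ for every $j$. Whenever this holds for the inputs in $J$,

$$|\mathbb Eb(f)|\lesssim\|w'\|_1\le n\omega^{-1/100}.$$

Then (6) shows that $F\ge c_0n/L$, except with conditional probability $\exp(-n/L^C)$. This permits a union bound over all pairs $(J,w')$ and contradicts (12). Statement (ii) follows.

*Can couplings of one sign suffice?* If all couplings onto a neuron have the same sign, a single equality in (1) gives $\|\varepsilon\|_1\le|\zeta|/k_0\le C$. Let $u\in\mathbb R^K$ be the component of the constant vector $1$ orthogonal to the other two vectors in (9). The Gram bound gives $\|u\|^2\ge c_0K$. By Hoeffding's inequality, with probability tending to one, $|\sum_\mu u_\mu E_{\mu j}|\le C\|u\|\sqrt{\ln N}$ for all inputs of all neurons. Taking the scalar product of (9) with $u$ yields $B\|u\|^2\le C\|u\|\sqrt{\ln N}$. Thus $K=O(\ln N)$, which proves (iii).

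*How can a network be designed below the threshold?* Adding patterns if necessary, take $K=\lfloor(2-\delta)N/\ln N\rfloor$. It suffices to solve (1) w.o.p. for one neuron. We set its self-coupling to zero, keep $\lceil N/\sqrt{\ln N}\rceil$ inputs in reserve, and call the remaining $n$ the *main* inputs. The main inputs will satisfy the restrictions exactly at lags up to $x_*$ and approximately at longer lags. The reserve will remove the errors. Correcting errors with unused inputs is an idea of Kim and Roche for the perceptron [17].

The profiles of different patterns share the total coupling, which is recovered by the functional

$$I(Z)=e^aZ(1)-a\int_0^1e^{ax}Z(x)\,dx .$$

Indeed $I(S)=\sum_j\varepsilon_j$, and $I(Z)=\int_0^1\varphi$ if $Z(x)=\int_0^xk\varphi$. We now fix $c$ to be a sufficiently large negative constant. Then for every $Z$ with $\|Z\|_\infty\le k_0$ there is a function $Q=\beta+px+qx(1-x)$, with $0\le p,q\le C$, such that

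$$(Z+Q)(1)=\zeta,\qquad I(Z+Q)=c,\qquad Q\ge\beta .\tag{13}$$

The first equation gives $p=e^{-a}-Z(1)\ge0$. The second determines $q\in[0,C]$, because $I(x(1-x))\le-c_0$ and $I(Z+\beta+px)$ is bounded independently of $c$.

Write the main couplings as $\varepsilon_j=\sigma w_j/\sqrt n$, with $\sigma=L^{-1/4}$. Call a lag *short* if it is at most $x_*$. In each pattern let $x_{(1)}<x_{(2)}<\dots$ be the ordered main lags, and $w_{(i)}$ the corresponding entries of $w$. Let $\mathcal W$ be the set of $w\in[-2L^2,2L^2]^n$ such that $\sum_j\varepsilon_j=c$ and, in every pattern,

$$\sum_{i\le r}k(x_{(i)})w_{(i)}\ge\sqrt r\qquad\text{whenever }x_{(r)}\le x_* .\tag{14}$$

This set is convex and depends only on which lags are short and on their values. W.o.p. each pattern has between $\omega/2$ and $2\omega$ short lags. We claim that for an independent standard Gaussian $h$, w.o.p.

$$\text{some }w\in\mathcal W\text{ satisfies }\|w-h\|^2=o(n).\tag{15}$$

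To see this, let

$$g(x)=L^{1/4}(1+nx)^{-1/2}\mathbf 1_{x\le x_*},\qquad u_j=h_j+\sum_\nu\Big(g(x_j^\nu)-\int g\Big).$$

Since $K\int g^2=O(L^{-2/5})$, Bernstein's and Hoeffding's inequalities give w.o.p. $\|u\|_\infty\le L^2$, $\|u-h\|^2=o(n)$ and $|\sum_ju_j|\lesssim\sqrt n$. Say that a pattern *fails* if $u$ violates (14) with $2\sqrt r$ in place of $\sqrt r$.

Fix a pattern $\mu$ and $r\le2\omega$. Except with probability $\exp(-c_0L^{1/4})$, we have $nx_{(r)}\le rL^{1/4}$. If $x_{(r)}$ is short, the terms with $\nu=\mu$ then contribute at least $k_0L^{1/8}\sqrt r/2$ to the sum. The remaining parts $u_j'$ of the $u_j$ are independent of each other and of pattern $\mu$. Because $g\ge0$, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\mathbb Ee^{-\theta u_j'}\le e^{\theta^2}$ for $\theta\ge0$. These parts therefore cancel half of that contribution with probability at most $\exp(-c_0L^{1/4})$. Summing over $r$, a pattern fails with probability at most $\omega^{-10}$.

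W.o.p. every input has at most $\omega$ short lags. Conditioning on this preserves independence between inputs, and changing the data of one input then affects the failure of at most $2\omega$ patterns. By the bounded differences inequality, w.o.p. at most $n\omega^{-5}$ patterns fail.

Raise $u_j$ to $L^2$ for every input with a short lag in a failing pattern. This changes at most $2n\omega^{-4}$ entries, repairs all failures, and decreases no partial sum. Finally, add a common constant to all entries to make the total coupling equal to $c$. The constant is $\tilde O(\omega^{-4})$, so it changes the sums in (14) by $o(1)$. This proves (15). By Markov's inequality, we may fix the short lags, outside an event of superpolynomially small probability, so that (15) holds w.o.p. in $h$.

*How well can the restrictions at longer lags be met?* For a lag that is not short, put $y_j^\mu=(x_j^\mu-x_*)/(1-x_*)$. For a short lag, let $y_j^\mu$ be a new uniform variable. The $y_j^\mu$ are independent, uniform in $(0,1)$, and independent of $\mathcal W$. Let $Y_\mu(y)=\sum_j\varepsilon_j\chi_y(y_j^\mu)$ and $\eta=1/\lceil L^{12}\rceil$. Define the loss $\ell_\mu(Y)\ge0$ as the largest of the numbers

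$$|Y(1)-\zeta|,\qquad \frac{\beta(y)+\sqrt y/L-Y(y)}{\sqrt{y+x_*}},\qquad \frac{|Y(y)-Y(y')|}{\sqrt\eta}-L^2,\tag{16}$$

where $y,y'\in[0,1]$ are multiples of $1/n$ and $|y-y'|\le\eta$. On $\mathcal W$,

$$Y_\mu(y)=cM(y)+\sigma n^{-1/2}\sum_jw_j\big[\chi_y(y_j^\mu)-M(y)\big].$$

So $F=\min_{\mathcal W}\sum_\mu\ell_\mu(Y_\mu)$ has the form (5), with functions $f_{\mu p}$ of variance at most $1$.

To apply (7), choose $w$ as in (15). Then $s=\|w\|/\sqrt n$ and $h\cdot w/n$ are both $1+o(1)$. Suppose that mean-zero functions $\varphi_\mu$, which may depend on $h$ and the $W_\mu$, satisfy $(\sum_\mu\|\varphi_\mu\|^2)^{1/2}\le h\cdot w/\sqrt n$. The Cauchy–Schwarz inequality then gives

$$\max_f\Gamma(w,f)\le\sum_\mu\ell_\mu(P_\mu),\qquad P_\mu(y)=cM(y)+\sigma s\Big[\int_0^yk\,dW_\mu-W_\mu(1)M(y)\Big]+\sigma\int_0^yk\varphi_\mu .\tag{17}$$

We construct the $\varphi_\mu$ pattern by pattern. Write $\int_0^yk\,dW_\mu=\widetilde W(v(y))$, where $v(y)=\int_0^yk^2\le1$ and $\widetilde W$ is a standard Brownian motion on $[0,1]$. Apply (3) to its $n$ normalized increments over intervals of length $1/n$. Let $\Lambda$ be piecewise linear with $\Lambda(r/n)=n^{-1/2}\sum_{i\le r}\pi_i$. Then $0\le\Lambda\le\|\widetilde W\|_\infty$. The sum $\widetilde W+\Lambda$ is nonnegative at multiples of $1/n$, and so w.o.p. it is at least $-\tilde O(n^{-1/2})$ everywhere.

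If $\sigma\|\widetilde W\|_\infty\le k_0/4$, apply (13) to

$$Z(y)=\sigma s\,(\widetilde W+\Lambda)(v(y))+\big(\varrho(y)-\varrho(0)\big)/L,$$

and define $\varphi_\mu$ by requiring $P_\mu=Z+Q$. The bracket in (17) is annihilated by $I$, and $I(M)=1$, so $I(P_\mu)=c$ implies $\int\varphi_\mu=0$. Changing variables to $v$ gives $\|(\Lambda\circ v)'/k\|\le\|\pi^\mu\|$, and therefore

$$\|\varphi_\mu\|\le s\|\pi^\mu\|+s|W_\mu(1)|+C/\sigma .\tag{18}$$

For this $P_\mu$, the first number in (16) vanishes. The second is w.o.p. $\lesssim\omega^{-1/2}$, because $P_\mu-\beta\ge Z$. The third is w.o.p. negative, by Gaussian tail bounds for the increments and because $\|\varphi_\mu\|\le CL$.

If instead $\sigma\|\widetilde W\|_\infty>k_0/4$, take $\varphi_\mu=0$. This case has probability at most $\exp(-c_0\sqrt L)\le1/\omega$, and the loss with $\varphi_\mu=0$ is $\lesssim1$ w.o.p.

By (4) and (18), w.o.p.

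$$\sum_\mu\|\varphi_\mu\|^2\le(1+o(1))KL/2\le(1-\delta/3)n,$$

so (17) applies. Hence $\mathbb E\max\min\Gamma\lesssim n\omega^{-1/2}$, and (7) gives $F\le2n\omega^{-1/10}$ w.o.p.

Choose the main couplings to be the minimizer of least norm. Call a pattern *defective* if its loss exceeds $\omega^{-1/20}$. There are at most $2n\omega^{-1/20}$ defective patterns.

Moreover, w.o.p. every loss is at most $L^4$. To see this, let $w^{(\mu)}$ be the least-norm minimizer over $\mathcal W$ of the sum with $\ell_\mu$ omitted. Comparing the two minimizations shows that $\ell_\mu$ at our minimizer is at most $\ell_\mu$ at $w^{(\mu)}$. The latter vector is independent of the $y_j^\mu$ and has entries bounded by $2L^2$, so Bernstein's inequality gives the bound.

We now return to the true lags. Let $X$ be the profile of the main couplings, and let $\alpha=x_{(1)}$. For $x\ge x_*$, let $y$ be the multiple of $1/n$ nearest to $(x-x_*)/(1-x_*)$. W.o.p.

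$$|X(x)-X(x_*)-Y(y)|\lesssim(1+\omega x)/\sqrt n\lesssim\omega^{-1/2}\sqrt x .\tag{19}$$

Indeed, all couplings are $\tilde O(n^{-1/2})$, and there are three sources of error. The new uniform variables add $\tilde O(1+\omega x)$ terms to $Y(y)$. Rounding affects $\tilde O(1)$ terms. In each of the other $\tilde O(nx)$ terms, the value of $k$ changes by $O(x_*)$.

On $[0,x_*]$ we have $|X|\lesssim\omega/\sqrt n$, and (14) gives $X(x_*)\ge\sigma\sqrt{x_*/2}$. W.o.p. $\alpha$ and all gaps between main lags are at most $L^2/n$, so (14) also gives $X\ge L^{-2}\varrho$ on $[\alpha,x_*]$. Combining these bounds with (16) and (19), every pattern that is not defective satisfies

$$X-\beta\ge L^{-2}\varrho\ \text{ on }[\alpha,1],\qquad |X(1)-\zeta|\lesssim\omega^{-1/20}.\tag{20}$$

A defective pattern, whose loss is at most $L^4$, still satisfies

$$X(x)\ge-L^5\sqrt x\quad(x\ge x_*),\qquad |X(x)-X(x')|\le L^5\sqrt\eta\quad(|x-x'|\le\eta).\tag{21}$$

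*How are the remaining errors removed?* We first determine a correction for each defective pattern. Let $\widetilde X$ interpolate $X$ linearly between the multiples of $\eta$, and set

$$R(x)=3L^5\min\big(x/\sqrt{x_*},\sqrt x,\sqrt\eta\big),\qquad Z=X-\widetilde X+R .$$

By (21), $|\widetilde X'|\le L^5/\sqrt\eta$ and $\|Z\|_\infty\le4/L$. On $[x_*,1]$ we have $Z\ge L^5\min(\sqrt x,\sqrt\eta)\ge L^{-2}\varrho$. On $[\alpha,x_*]$ we have $Z\ge X\ge L^{-2}\varrho$. Take $Q$ from (13) and put $\Phi=Q-\widetilde X+R$. Then $X+\Phi=Z+Q$ satisfies (20) in place of $X$. Since $I(X)=c$, we have $I(\Phi)=0$. Thus

$$\Phi(x)=\int_0^xk\psi_\mu,\qquad \int_0^1\psi_\mu=0,\qquad |\psi_\mu(x)|\lesssim(x+x_*)^{-1/2}.$$

The reserve will supply these corrections. Condition on all data used so far. Since (20) provides no margin before $\alpha_\mu$, retain only those reserve inputs with $x_j^\mu>\alpha_\mu$ for every $\mu$. W.o.p. $\sum_\mu\alpha_\mu=O(K/n)=o(1)$, so at least half are retained. Given the retained set, their lags are independent and uniform in $(\alpha_\mu,1)$.

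Form two disjoint groups, each of $m=\lfloor n/(10\sqrt L)\rfloor$ pairs $(j,j')$ of retained inputs. The members of a pair receive opposite couplings. All other reserve inputs receive coupling zero. In the first group, set

$$\varepsilon_j=-\varepsilon_{j'}=\frac1{2m}\sum_{\nu\text{ defective}}\big[\psi_\nu(x_j^\nu)-\psi_\nu(x_{j'}^\nu)\big].\tag{22}$$

Consider the profile of these couplings in pattern $\mu$. By Bernstein's inequality, the terms with $\nu\ne\mu$ contribute $\tilde O(\omega^{-1/40}/\sqrt n)$ to each coupling. They are independent of the reserve lags in pattern $\mu$, and pairing makes the conditional mean of their profile zero. By (2), that profile is $\tilde O(\omega^{-1/40})\varrho$.

If $\mu$ is defective, the term with $\nu=\mu$ contributes $\tilde O((n\omega)^{-1/2})$ to each coupling. The mean of its profile is the covariance of $\psi_\mu$ and $\chi_x$ under the uniform law on $(\alpha_\mu,1)$. This equals $\Phi(x)$ up to an error $C\alpha_\mu\|\psi_\mu\|_\infty\lesssim(n\omega)^{-1/2}$. By (2), its profile is $\Phi+\tilde O(\omega^{-1/2})\varrho$.

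After adding (22), therefore, w.o.p. the profile of every pattern exceeds $\beta$ by at least $\frac12L^{-2}\varrho$ on $[\alpha_\mu,1]$. Its value at $1$ is $\zeta_\mu-\Delta_\mu$, where $\|\Delta\|_\infty\le\kappa$ for some $\kappa\lesssim\omega^{-1/40}$.

The second group makes the equalities exact. Condition on the first group, and now let $E$ be the $K\times m$ matrix with entries $k_\mu(x_j^\mu)-k_\mu(x_{j'}^\mu)$, indexed by the pairs of the second group. Since $K=o(m)$, w.o.p. its smallest singular value is at least $c_0\sqrt m$. The same holds after deleting any one row, any one column, or both. Give the pairs the couplings $\pm u_j$, where

$$u=E^{\mathsf T}(EE^{\mathsf T})^{-1}\Delta .$$

Then $Eu=\Delta$, so all equalities in (1) hold.

Let $E_j$ be column $j$ of $E$, and let $E_{-j}$ be the matrix without it. The Sherman–Morrison formula gives

$$|u_j|\le\big|E_j\cdot(E_{-j}E_{-j}^{\mathsf T})^{-1}\Delta\big|.$$

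The vector multiplying $E_j$ is independent of $E_j$ and has norm at most $C\kappa\sqrt K/m$. Hoeffding's inequality yields $\|u\|_\infty\lesssim\kappa/\sqrt n$ w.o.p.

The same bound holds for the least-norm solution $u^{(\mu)}$ with equation $\mu$ omitted. This solution is independent of the second group's lags in pattern $\mu$. By (2), its profile in that pattern is $\tilde O(\kappa)\varrho$, in particular at $x=1$. Hence $E(u-u^{(\mu)})$ vanishes except for entry $\mu$, which is $\tilde O(\kappa)$. The difference $u-u^{(\mu)}$ lies in the row space of $E$, so its norm is $\tilde O(\kappa/\sqrt n)$. Only $\tilde O(1+nx)$ lags lie below $x$. By the Cauchy–Schwarz inequality, the profile of this difference is also $\tilde O(\kappa)\varrho$.

The second group thus changes every profile by $\tilde O(\omega^{-1/40})\varrho$, which is smaller than the margin $\frac12L^{-2}\varrho$. On $(0,\alpha_\mu)$ the total profile is $0>\beta$. All restrictions (1) hold, and all couplings are at most $(\ln N)^2/\sqrt N$ in absolute value. A union bound over the neurons gives the network.

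Finally, $E$ has rank $K$, so the $K$ equalities for each neuron are linearly independent. The other restrictions are finitely many strict linear inequalities. The set of realizing networks is therefore convex and has dimension $N(N-K)$. This proves (i) and completes the proof of the theorem. ∎

To conclude, for leaky integrate-and-fire neurons the existence guarantee of [3] extends from one simple pattern to $(2-o(1))N/\ln N$ random simple patterns with continuously distributed periods, and to leading order no further. Counting the equations in (1) would allow $N$ patterns. The smaller capacity comes from the inequalities: with instantaneous jumps, early firing must be prevented on every time scale before each spike. The same threshold holds with or without self-couplings and for all prescribed delays in $(0,\tau_+]$.

Several questions remain. Our estimates are asymptotic and give no useful bound at moderate $N$. We have not treated other rise functions or patterns with several spikes per neuron, and the upper bounds (ii) and (iii) rely on the variation of the periods. Most importantly, the theorem concerns invariant solutions. The stability guarantee of [3] for these neurons requires purely inhibitory coupling, which by (iii) permits only $O(\ln N)$ patterns of our ensemble. Whether networks with both signs can make $(2-o(1))N/\ln N$ such patterns stable at once is open.
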